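# Sharp Tucker ranks of multi-particle Coulomb potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Tucker rank of a multi-particle Coulomb potential depends on the arrangement of the charges. The charges, listed on the product grid of their own coordinates, form a finite tensor with Tucker ranks $(\rho_1,\rho_2,\rho_3)$. For every fixed system in the interior of a cube, we prove that the smallest mode-$\ell$ rank giving $L^2$ accuracy $\varepsilon$ is asymptotic to $\frac{2}{\pi^2}\rho_\ell\log^2(1/\varepsilon)$ as $\varepsilon\to0$. This follows from two-sided bounds in $L^q$, $1<q\le\infty$. They also cover the long-range part of the potential and, for charges at grid nodes, its grid-based tensor, and they match to leading order when the separation width and the mesh size are sufficiently small. We obtain the asymptotic Tucker and canonical ranks of molecules in general position and of lattices with vacancies in general position, as well as the ranks of the Chebyshev-Tucker format. We also solve the worst-case problem in $L^2$ for $N$ charges of total absolute charge at most one. The largest rank is asymptotic to $\frac{2}{\pi^2}N\log^2(1/(N\varepsilon))$ as $N\varepsilon\to0$, uniformly in $N$. For small $\varepsilon$ and $N\ge1/\varepsilon$, it is of order $1/\varepsilon$.

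## 1. Introduction

Low-rank tensor formats reduce calculations with trivariate functions to univariate operations, at a cost governed by the rank. A central example in quantum chemistry and bio-molecular modeling is the electrostatic potential

$$P(\mathbf x)=\sum_{\nu=1}^N\frac{z_\nu}{\|\mathbf x-\mathbf x_\nu\|},\qquad \mathbf x\in\Omega=[-1,1]^3. \tag{1.1}$$

Sinc quadrature approximates one Newton kernel by $R=O(\log^2(1/\varepsilon))$ Gaussians [6], so that (1.1) has an approximation of canonical (CP) rank $NR$. For equal charges on a rectangular lattice, the terms can be assembled into a tensor of rank $R$, and each defect adds further terms [8]. For proteins, computed ranks grow almost proportionally to $N$. This observation led to the range-separated (RS) format [1], in which only a smooth long-range part is compressed.

Our starting point is the Chebyshev-Tucker (ChebTuck) format of Benner, Khoromskij, Khoromskaia and Sun [2], which compresses the tensor of Chebyshev coefficients. It aims at the optimal Tucker rank, and it is tested on one kernel, on protein fragments and on a lattice with vacancies. These three examples suggest a question. *Which property of the charge configuration determines the optimal rank?* The constructions above give only upper bounds. They leave open whether a better choice of Tucker factors could serve many particles at once.

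Much more is known for a single singularity. Approximation of $t^{-\beta}$ by exponential sums was analyzed by Braess and Hackbusch [3], and its sharp exponent was recently established in [15]. For $\beta=1/2$, that exponent corresponds to our constant $2/\pi^2$. A lower bound for exponential sums, however, does not restrict arbitrary Tucker factors. Asymptotics for rapidly decreasing eigenvalues of Hankel and related integral operators go back to Widom [13, 14]. Pushnitski and Yafaev [10] showed that separated singularities of a Hankel symbol contribute independently to power-law eigenvalue asymptotics. In (1.1) the singularities are not independent, since a whole lattice has the rank of one charge.

In this paper, we show that the correct multiplicity is the Tucker rank of the *charge tensor* of Definition 2.1. For total absolute charge at most one, the main results are as follows.

- **Product formula.** For a fixed system, the $L^2$ $\varepsilon$-rank in each mode is asymptotically the rank of the charge tensor times $\frac2{\pi^2}\log^2(1/\varepsilon)$. Theorem 3.6 gives non-asymptotic bounds that include grids, long-range parts and the maximum norm.
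- **Worst case.** In $L^2$, the largest rank over all $N$-particle systems is asymptotic to $\frac2{\pi^2}N\log^2(1/(N\varepsilon))$ as $N\varepsilon\to0$. It never exceeds $C/\varepsilon$, even without range separation (Theorem 3.7).
- **Molecules and lattices.** At high accuracy, the factor $N$ cannot be reduced for a molecule whose atoms share no coordinates. In a lattice, each of a few vacancies with distinct coordinates costs asymptotically as much as the entire perfect lattice (Corollary 4.1).

Section 2 fixes the notation, and Section 3 contains the rank bounds. Section 4 applies them to molecules, lattices and the ChebTuck format. Section 5 records what remains open.

## 2. The charge tensor and the $\varepsilon$-ranks of a potential

Let $\mathbf x_1,\dots,\mathbf x_N$ be distinct interior points of $\Omega$, with real charges $z_\nu\ne0$ normalized by $\sum_\nu|z_\nu|\le1$.

**Definition 2.1 (charge tensor).** Let $\mathcal A_\ell$ be the set of $\ell$-th coordinates of the particles. The *charge tensor* $\mathbf Z\in\mathbb R^{\mathcal A_1\times\mathcal A_2\times\mathcal A_3}$ equals $z_\nu$ at $\mathbf x_\nu$ and zero elsewhere. We write $\rho_\ell$ for the rank of its mode-$\ell$ unfolding. We write $\underline\rho$ for its border rank, the least $k$ such that $\mathbf Z$ is a limit of real tensors of CP rank at most $k$.

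The remainder terms involve one parameter of the system. Choose $\delta>0$ so that the points of each $\mathcal A_\ell$ are at least $4\delta$ apart and at least $\delta$ from $\pm1$. Choose $\gamma$ so that each unfolding has a $\rho_\ell\times\rho_\ell$ submatrix $Z'$ with $\|Z'^{-1}\|_2\le\gamma$. Put $K=\gamma/\delta$. The singular values of $Z'$ sum to at most $\sum|z_\nu|\le1$, so $\rho_\ell\le\gamma\le K$.

The RS splitting discards the narrow Gaussians in the Laplace representation of the kernel. We use its continuous form. For $0\le\sigma\le1$, let

$$G_\sigma(\mathbf x)=\frac1{\sqrt\pi}\int_0^{\sigma^{-2}}e^{-t\|\mathbf x\|^2}\frac{dt}{\sqrt t},\qquad P_\sigma=\sum_\nu z_\nu G_\sigma(\cdot-\mathbf x_\nu). \tag{2.1}$$

Thus $G_0=1/\|\mathbf x\|$ and $P_0=P$. For $\sigma>0$ we have $G_\sigma=\operatorname{erf}(\|\mathbf x\|/\sigma)/\|\mathbf x\|$, and hence

$$0\le G_0-G_\sigma\le e^{-\|\mathbf x\|^2/\sigma^2}/\|\mathbf x\|. \tag{2.2}$$

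Let $\Pi_h$ denote cell averaging on the uniform grid of mesh size $h=2/n\le1$, and let $\Pi_0$ be the identity. Put $P_{\sigma,h}=\Pi_hP_\sigma$. When $h>0$ we assume, as in [1], that the particles lie at grid nodes.

**Definition 2.2 ($\varepsilon$-ranks).** Fix $1<q\le\infty$. The *mode-1 $\varepsilon$-rank* $r_1(f,\varepsilon)$ is the least $r$ for which there are $v_k,w_k\in L^q$ with

$$\Big\|f-\sum_{k=1}^r v_k(x_1)w_k(x_2,x_3)\Big\|_{L^q(\Omega)}\le\varepsilon .$$

The ranks $r_2,r_3$ are defined likewise, and $r_{\rm CP}$ is defined with products of three univariate functions.

Every Tucker approximation of accuracy $\varepsilon$ has mode-$\ell$ rank at least $r_\ell$, and $r_{\rm CP}\ge r_\ell$. The operator $\Pi_h$ is a tensor-product projection of norm one. For $h>0$, the $\varepsilon$-ranks of $P_{\sigma,h}$ are therefore those of the $n\times n\times n$ tensor of cell averages in the norm $h^{3/q}\|\cdot\|_{\ell^q}$.

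Throughout, $c$ and $C$ denote positive constants depending only on $q$, unless stated otherwise. We set

$$\kappa=\frac3q-1\in[-1,2),\qquad \Lambda(L,J)=\frac2{\pi^2}\int_0^J(L-\kappa s)\,ds=\frac{2LJ-\kappa J^2}{\pi^2}.$$

Given $0<\varepsilon\le1/e$, we use the parameters

$$L=\log\frac1\varepsilon,\qquad J=\min\Big\{\log\frac1\sigma,\ \log\frac1h,\ \frac L{\max\{\kappa,0\}}\Big\},\qquad M=2+L+J, \tag{2.3}$$

where division by zero gives $+\infty$, and we abbreviate $\Lambda=\Lambda(L,J)$. We assume $J<\infty$. This excludes only the case $\sigma=h=0$, $q\ge3$, in which $P\notin L^q$.

## 3. Rank bounds for multi-particle potentials

### 3.1. Tapered point sets

Both bounds use length scales $e^{-s_j}$ whose logarithms have an affine density. This is the tapered clustering studied by Trefethen, Nakatsukasa and Weideman [12]. Suppose that

$$\lambda(s)=\frac2{\pi^2}(L_1-\kappa s)\quad\text{satisfies}\quad 1\le\lambda\le A\ \text{ on }[s_-,s_+]. \tag{3.1}$$

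Let $R=\lfloor\int_{s_-}^{s_+}\lambda\rfloor\ge1$, and define $s_1<\dots<s_R$ by $\int_{s_-}^{s_j}\lambda=j$. Consecutive points are between $1/A$ and $1$ apart.

**Lemma 3.1.** *For each $i$, and for $s_-+\log(2A)\le s\le s_+-\log(2A)$,*

$$\prod_{j\ne i}\tanh^2(s_i-s_j)\ge c\,e^{-L_1+\kappa s_i},\qquad \prod_{j}\tanh^2(s-s_j)\le(2A)^Ce^{-L_1+\kappa s}.$$

*Proof.* The function $g(y)=\log\coth|y|$ decreases in $|y|$, and $\int_{\mathbb R}g=\pi^2/4$. The points cut $[s_-,s_+]$ into cells of $\lambda$-mass one, except that the last cell has smaller mass.

For $j\ne i$, compare $g(s_j-s_i)$ with the integral over the cell adjacent to $s_j$ on the side facing $s_i$. Since $|\lambda'|\le1$,

$$\sum_{j\ne i}g(s_j-s_i)\le\int_{\mathbb R}g(y)\big(\lambda(s_i)+|y|\big)\,dy\le\frac{\pi^2}4\lambda(s_i)+C.$$

This is the first estimate.

For the second, use the adjacent cells on the sides away from $s$. These are all cells except one containing $s$. The missing cell has mass at most one and density at most $A$, so it contributes at most $A\int_{|y|\le1/(2A)}g\le C\log(2A)$. As $\lambda$ is affine and $g$ is even,

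$$\sum_jg(s_j-s)\ge\lambda(s)\int_{|y|\le\log(2A)}g(y)\,dy-C\log(2A)\ge\frac{\pi^2}4\lambda(s)-C\log(2A).$$

The last step uses $\int_{|y|>\log(2A)}g\le CA^{-2}$. ∎

### 3.2. Upper bounds

We use a rational Gauss rule; see [5] for such rules, and [9, 15] for exponential sums obtained by positive quadrature. We state it for vector-valued integrands, because it will be applied in two different norms.

**Lemma 3.2.** *Let $L\ge1$ and $J\ge0$ be any numbers with $\kappa J\le L$, and let $M=2+L+J$. Let $\mu$ be a finite positive measure with infinite support in $[1,e^{2J}]$, and put $I=\int t^{\kappa/2}d\mu$. There are at most $\Lambda(L,J)+CM\log M$ nodes $t_k\in[1,e^{2J}]$ and weights $w_k>0$ such that*

$$\Big\|\int F\,d\mu-\sum_kw_kF(t_k)\Big\|\le e^{-L}I$$

*for every Banach-space-valued $F$ that is holomorphic in $\operatorname{Re}\zeta>0$ and satisfies $\|F(\zeta)\|\le(|\zeta|/\operatorname{Re}\zeta)^{3/2}$ there.*

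*Proof.* For a large constant $C_1$, take

$$A=C_1M,\qquad L_1=L+C_1\log M,\qquad [s_-,s_+]=[-\log(2A),\,J+\log(2A)].$$

Then (3.1) holds and $R\le3A^2$. Once $C_1$ is fixed, we also have $R+1\le\Lambda(L,J)+CM\log M$. Put

$$\tau_j=e^{2s_j},\qquad D(t)=\prod_j(t+\tau_j),\qquad B(t)=\prod_j\frac{t-\tau_j}{t+\tau_j}.$$

Lemma 3.1 gives $B(t)^2\le(2A)^Ce^{-L_1}t^{\kappa/2}$ on $[1,e^{2J}]$.

Take the $(R+1)$-point Gauss rule for $D^{-2}d\mu$ and multiply its weights by $D(t_k)^2$. The resulting rule has positive weights and is exact on $\mathcal V=\{Q/D^2:\deg Q\le2R\}$. This space contains the functions

$$\phi_j(t)=\frac{t\tau_j}{(t+\tau_j)^2}\le\min\Big\{\frac t{\tau_j},\frac{\tau_j}t\Big\}\le\Big(\frac t{\tau_j}\Big)^{\kappa/2}.$$

For each $k$, some $\tau_j$ lies within a factor $e^2$ of $t_k$. From $w_k\phi_j(t_k)\le\int\phi_j\,d\mu$ we obtain

$$w_kt_k^{\kappa/2}\le CI. \tag{3.2}$$

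Let $\Gamma$ be the positively oriented boundary of the sector $|\arg\zeta|<\pi/2-\vartheta$, where $\vartheta=1/(4R)$. On $\Gamma$,

$$\|F(\zeta)\|\le CR^{3/2},\qquad |B(\zeta)|^2\ge\Big(\frac{1-\sin\vartheta}{1+\sin\vartheta}\Big)^R\ge\frac12 .$$

Define

$$E(t)=\frac1{2\pi i}\int_\Gamma\frac{B(t)^2}{B(\zeta)^2}\,\frac{t+1}{\zeta+1}\,\frac{F(\zeta)}{\zeta-t}\,d\zeta .$$

By Cauchy's formula, the same integral without the first fraction equals $F(t)$. For fixed $\zeta$, the function $(t+1)(B(\zeta)^2-B(t)^2)/(\zeta-t)$ belongs to $\mathcal V$. Hence the rule is exact for $F-E$. On $[1,e^{2J}]$,

$$\|E(t)\|\le CR^{3/2}B(t)^2\int_0^\infty\frac{(t+1)\,dy}{(y+1)(y+t)}\le CR^{3/2}M\,B(t)^2 .$$

By (3.2), the quadrature error is therefore at most $C(C_1M)^CM^{-C_1}e^{-L}I$, with $C$ independent of $C_1$. Since $M\ge3$, a large $C_1$ gives the claim. ∎

**Proposition 3.3.** *With the parameters (2.3), there is a function within $\varepsilon$ of $P_{\sigma,h}$ in $L^q$ whose Tucker ranks are at most $\rho_\ell(\Lambda+CM\log M)$, $\ell=1,2,3$. Moreover, $r_{\rm CP}(P_{\sigma,h},\varepsilon)\le\underline\rho\,(\Lambda+CM\log M)$.*

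*Proof.* Split the integral (2.1) at $T=\min\{\sigma^{-2},C_2Me^{2J}\}$, where $C_2$ is a large constant. The part over $[0,T]$, centered at $\mathbf x_\nu$, equals $\int_1^{1+T}F\,d\mu$ with

$$F(\zeta)=\zeta^{3/(2q)}e^{-(\zeta-1)\|\cdot-\mathbf x_\nu\|^2},\qquad d\mu=\pi^{-1/2}t^{-3/(2q)}(t-1)^{-1/2}dt .$$

Here $I\le CM$. Since $\|\mathbf x-\mathbf x_\nu\|^2\le12$ on $\Omega$, the estimate

$$\|e^{-t\|\cdot-\mathbf x_\nu\|^2}\|_q\le Ct^{-3/(2q)},\qquad t>0, \tag{3.3}$$

gives $\|F(\zeta)\|_q\le C(|\zeta|/\operatorname{Re}\zeta)^{3/2}$. Apply Lemma 3.2 after increasing first $J$ and then $L$ by suitable multiples of $\log M$. We obtain a sum of at most $\Lambda+CM\log M$ Gaussians, the same for every $\nu$, with error at most $\varepsilon/4$.

The remaining part $S$ of the kernel vanishes unless $\sigma^{-2}>T$. In that case $J<\log(1/\sigma)$, which leaves two possibilities.

- If $\kappa>0$ and $J=L/\kappa$, then (3.3) gives $\|S(\cdot-\mathbf x_\nu)\|_q\le CT^{-\kappa/2}\le\varepsilon/4$.
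- If $J=\log(1/h)$, then (2.2) gives $0\le S\le e^{J-C_2M}\le\varepsilon/32$ outside $[-h,h]^3$. By symmetry, $S$ has the same mean on the eight cells of this cube. After averaging, a multiple of the indicator of the cube therefore approximates $S$ within $\varepsilon/4$.

We have found $\widetilde G=\sum_kc_k\,g_k\otimes g_k\otimes g_k$, with bounded factors and at most $\Lambda+CM\log M$ terms, such that $\|\Pi_h(G_\sigma-\widetilde G)(\cdot-\mathbf x_\nu)\|_q\le\varepsilon/2$ for all $\nu$. We assemble the translates as in [8]:

$$\Pi_h\sum_\nu z_\nu\widetilde G(\cdot-\mathbf x_\nu)=\sum_kc_k\,\mathbf Z\times_1v_k^{(1)}(x_1)\times_2v_k^{(2)}(x_2)\times_3v_k^{(3)}(x_3).$$

Here $v_k^{(\ell)}$ lists the averaged translates $g_k(\cdot-a)$, $a\in\mathcal A_\ell$. Each summand has mode-$\ell$ rank at most $\rho_\ell$, and the total error is at most $\varepsilon/2$. For the CP bound, replace $\mathbf Z$ by a sufficiently close tensor of CP rank at most $\underline\rho$. ∎

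### 3.3. Lower bounds

#### 3.3.1. A single kernel

We will test the kernel against averages over thin intervals in $x_1$ and thin annuli in $(x_2,x_3)$. The next lemma bounds the inverse of the resulting matrix. For the points of Section 3.1 and a small absolute constant $c_0$, put

$$d_j=e^{-s_j},\qquad \eta=\frac{c_0}{AR^2},\qquad U_j=[d_j^2,(1+\eta)d_j^2].$$

For $i<j$ we have $d_i^2-d_j^2\ge d_i^2/(2A)$. In particular, the intervals $U_j$ are disjoint.

**Lemma 3.4.** *For any probability measures $\mu_j,\mu_j'$ on $U_j$, the matrix*

$$H_{ij}=d_i^{1/q}d_j^{2/q}\iint\frac{d\mu_i(u)\,d\mu'_j(v)}{\sqrt{u+v}}$$

*is invertible, and $\|H^{-1}\|_2\le CR^2e^{L_1}$.*

*Proof.* First take point masses at $d_j^2$, and call the matrix $H^0$. With $\beta=1/(2q)\in[0,1/2)$,

$$H^0_{ij}=(d_id_j)^{\kappa/2}\,k(s_i-s_j),\qquad k(s)=\frac{e^{\beta s}}{\sqrt{2\cosh s}} .$$

Let $\alpha=1/4-\beta/2>0$. The beta integral gives

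$$\hat k(\omega)=\int_{\mathbb R}k(s)e^{i\omega s}ds=\frac{\Gamma(\alpha+\beta+i\omega/2)\,\Gamma(\alpha-i\omega/2)}{2\sqrt\pi}.$$

By Euler's product, for $\omega\ge0$ the argument of $\hat k(\omega)$ is

$$\sum_{j\ge0}\Big(\arctan\frac{\omega/2}{\alpha+j}-\arctan\frac{\omega/2}{\alpha+\beta+j}\Big)\in\Big[0,\ \arctan\frac{\omega}{2\alpha}\Big].$$

It is continuous and, by Stirling's formula, tends to $\pi\beta/2$. It therefore stays bounded away from $\pi/2$. Applying Stirling's formula also to the modulus, and setting $\theta=1+1/R$, we get for all real $\omega$

$$\operatorname{Re}\hat k(\omega)\ge c(1+|\omega|)^{-1/2}e^{-\pi|\omega|/2}\ge cR^{-1/2}\operatorname{sech}(\pi\theta\omega/2).$$

The Fourier transform of $\operatorname{sech}(s/\theta)$ is $\pi\theta\operatorname{sech}(\pi\theta\omega/2)$. For real $v$ and $\xi_i=d_i^{\kappa/2}v_i$, Fourier inversion thus yields

$$v^TH^0v\ge cR^{-1/2}\,\xi^TS\xi,\qquad S_{ij}=\operatorname{sech}\frac{s_i-s_j}\theta .$$

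With $w_i=e^{2s_i/\theta}$ we have $S_{ij}=2\sqrt{w_iw_j}/(w_i+w_j)$, so $S$ is a positive definite scaled Cauchy matrix. Cauchy's determinant formula, the inequality $\tanh(y/\theta)\ge\theta^{-1}\tanh y$ for $y\ge0$, and Lemma 3.1 give

$$(S^{-1})_{ii}=\prod_{j\ne i}\coth^2\frac{s_i-s_j}\theta\le Ce^{L_1}d_i^{\kappa}.$$

Hence $\xi^TS\xi\ge\xi_i^2/(S^{-1})_{ii}\ge ce^{-L_1}v_i^2$ for every $i$. It follows that $v^TH^0v\ge cR^{-3/2}e^{-L_1}\|v\|^2$, and therefore

$$\|(H^0)^{-1}\|_{\rm F}\le CR^2e^{L_1}. \tag{3.4}$$

To pass to general measures, we compare minors. Write $\Delta(u)=\prod_{i<j}(u_i-u_j)$ for $u\in\mathbb R^p$. The Harish-Chandra–Itzykson–Zuber formula [7] states that

$$\det[e^{-u_it_j}]=c_p\,\Delta(u)\Delta(t)\,\mathcal I(u,t),\qquad \mathcal I(u,t)=\int_{{\rm U}(p)}e^{-\sum_{i,j}u_it_j|V_{ij}|^2}dV,$$

where $c_p\neq0$ is real and $dV$ is Haar measure. Combining it with (2.1) and the integral form of the Cauchy–Binet formula, we find

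$$\frac{\det[(u_i+v_j)^{-1/2}]}{\Delta(u)\Delta(v)}=\frac{c_p^2}{p!\,\pi^{p/2}}\int_{\mathbb R_+^p}\Delta(t)^2\,\mathcal I(u,t)\,\mathcal I(v,t)\prod_j\frac{dt_j}{\sqrt{t_j}} .$$

This quotient is positive, decreases in every variable, and is homogeneous of degree $-(p^2-p/2)$.

Now let $p\le R$, and move each argument from the left endpoint of its interval $U_j$ to any other point of that interval. The quotient changes by a factor in $[(1+\eta)^{-R^2},1]$. Each of the at most $R^2$ factors of $\Delta(u)\Delta(v)$ changes by a relative amount at most $2A\eta$. For small $c_0$, the determinant thus changes by a factor in $[1/2,2]$.

By multilinearity, every minor of $H$ is an average of such determinants, multiplied by its row and column weights. Its ratio to the corresponding minor of $H^0$ therefore lies in $[1/2,2]$. Cramer's rule gives $|(H^{-1})_{ij}|\le4|((H^0)^{-1})_{ij}|$, and (3.4) completes the proof. ∎

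#### 3.3.2. The multi-particle case

We treat mode 1 and write $\rho=\rho_1$. Let the submatrix $Z'$ of Section 2 have row labels $a_1,\dots,a_\rho\in\mathcal A_1$ and column labels $\mathbf b_1,\dots,\mathbf b_\rho\in\mathcal A_2\times\mathcal A_3$. We examine the potential on the $\rho^2$ disjoint cylinders

$$Q_{kl}=\{(a_k+x,\mathbf b_l+\mathbf y):0\le x\le\delta,\ \|\mathbf y\|\le\delta\}\subset\Omega,$$

including those that contain no particle.

Every particle $\mathbf x_\nu\ne(a_k,\mathbf b_l)$ has distance $D_\nu\ge3\delta$ from $(a_k,\mathbf b_l+\mathbf y)$. By the generating function of the Legendre polynomials, the coefficient of $x^j$ in the expansion of its kernel has modulus at most $D_\nu^{-j-1}$. For any integer $p\ge1$, we therefore have on $Q_{kl}$

$$P=Z'_{kl}\,G_0(x,\mathbf y)+W+E,\qquad |E|\le\frac32\sum_{\mathbf x_\nu\ne(a_k,\mathbf b_l)}\frac{|z_\nu|}{D_\nu}\Big(\frac\delta{D_\nu}\Big)^p. \tag{3.5}$$

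Here $W$ is a polynomial in $x$ of degree less than $p$, with coefficients depending on $k$, $l$ and $\mathbf y$.

Suppose that the scales $d_j$ satisfy

$$100\,h/\eta\le d_j\le\delta/2. \tag{3.6}$$

Let $X_j=\{x>0:x^2\in U_j\}$ and $Y_j=\{\mathbf y:\|\mathbf y\|^2\in U_j\}$. If $h>0$, keep only those cells of $h\mathbb Z$ and $h\mathbb Z^2$ that lie entirely in these sets. In either case, $|X_j|\ge c\eta d_j$ and $|Y_j|\ge c\eta d_j^2$. To a function $f$ we associate the $\rho R\times\rho R$ matrix

$$\mathcal M(f)_{(k,i),(l,j)}=\frac{d_i^{1/q}d_j^{2/q}}{|X_i||Y_j|}\int_{X_i}\int_{Y_j}f(a_k+x,\mathbf b_l+\mathbf y)\,d\mathbf y\,dx .$$

Its rank is at most the mode-1 rank of $f$, and $\mathcal M(\Pi_hf)=\mathcal M(f)$. By Hölder's inequality, its entries are bounded by $C\eta^{-2/q}\|f\|_q$. They are also bounded by the supremum of $|f|$ on the sets of integration. From (3.5) we obtain the basic identity

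$$\mathcal M(P)=Z'\otimes H+\mathcal M(W)+\mathcal M(E),\qquad \operatorname{rank}\mathcal M(W)\le\rho p, \tag{3.7}$$

where $H$ is a matrix as in Lemma 3.4. The rank bound holds because each of the $\rho$ block rows of $\mathcal M(W)$ has rank at most $p$.

**Proposition 3.5.** *With the parameters (2.3), $r_\ell(P_{\sigma,h},\varepsilon)\ge\rho_\ell\big(\Lambda-CM\log(KM)\big)$.*

*Proof.* Let $b=C_1\log(KM)$ with $C_1$ large, and take $L_1=L-b$ and $A=M$. Let $[s_-,s_+]$ be the set of $s\in[b,J-b]$ at which $\lambda(s)\ge1$.

The density $\frac2{\pi^2}(L-\kappa s)$ defining $\Lambda$ is at most $M$ on $[0,J]$. On $[b,J-b]$ it exceeds $\lambda\mathbf 1_{[s_-,s_+]}$ by at most $1+b$. Hence $R\ge\Lambda-CbM$, where $R=0$ if the interval is empty. We may assume $R\ge1$.

We have $R\le M^2$, $\eta\ge c_0M^{-5}$ and $e^{b-J}\le d_j\le e^{-b}$. Since $e^{-J}\ge\max\{\sigma,h\}$, condition (3.6) holds for large $C_1$. The sets of integration are at least $e^{b-J}$ away from all particles, so (2.2) gives $|P_\sigma-P|\le e^{J-M^2}\le\varepsilon$ there. With $p=\lceil L+\log(1/\delta)\rceil$, we also have $|E|\le\varepsilon$.

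Let $f$ have mode-1 rank $r$ and satisfy $\|f-P_{\sigma,h}\|_q\le\varepsilon$. By (3.7), the entries of $\mathcal M(f)-\mathcal M(W)-Z'\otimes H$ are at most $CM^{10}\varepsilon$ in modulus. Since $\rho R\le\gamma M^2$, the spectral norm of this matrix is at most $C\gamma M^{12}\varepsilon$. On the other hand, by Lemma 3.4 the smallest singular value of $Z'\otimes H$ is at least

$$c\gamma^{-1}M^{-4}e^{-L_1}=c\gamma^{-1}M^{-4}(KM)^{C_1}\varepsilon .$$

For large $C_1$, the matrix $\mathcal M(f)-\mathcal M(W)$ is therefore nonsingular. Thus $r+\rho p\ge\rho R$, which proves the claim. ∎

Propositions 3.3 and 3.5 together give the main result.

**Theorem 3.6.** *Under the assumptions of Section 2, for $\ell=1,2,3$,*

$$\rho_\ell\big(\Lambda-CM\log(KM)\big)\le r_\ell(P_{\sigma,h},\varepsilon)\le\rho_\ell\big(\Lambda+CM\log M\big),$$

*where $C$ depends only on $q$. A single Tucker approximation satisfies all three upper bounds. Moreover,*

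$$\max_\ell r_\ell(P_{\sigma,h},\varepsilon)\le r_{\rm CP}(P_{\sigma,h},\varepsilon)\le\underline\rho\,\big(\Lambda+CM\log M\big).$$

*In particular, for a fixed system and $q=2$, as $\varepsilon\to0$,*

$$r_\ell(P,\varepsilon)=\frac2{\pi^2}\,\rho_\ell\log^2\frac1\varepsilon+O\Big(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Big).$$

Since $\Lambda\ge LJ/\pi^2$, the remainders are negligible for a fixed system in the regime

$$\varepsilon\to0,\qquad J/\log L\to\infty,\qquad J=O(L). \tag{3.8}$$

### 3.4. The worst case for $N$ particles

The lower bound above depends on the system through $K$. We now let $N$ grow freely. Take $q=2$ and $\sigma=h=0$. Let $r_*(N,\varepsilon)$ be the supremum of $r_1(P,\varepsilon)$ over all systems of at most $N$ particles with $\sum|z_\nu|\le1$. By the HOSVD error bound [4], every such potential has a Tucker approximation of accuracy $\sqrt3\,\varepsilon$ with all ranks at most $r_*(N,\varepsilon)$.

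**Theorem 3.7.** *The following statements hold with absolute constants.*

*(a) If $L_N=\log(1/(N\varepsilon))\ge1$, then*

$$\Big|\,r_*(N,\varepsilon)-\frac2{\pi^2}NL_N^2\,\Big|\le CNL_N\log(2+L_N).$$

*(b) For all $N$ and $\varepsilon\le1$, we have $r_*(N,\varepsilon)\le C/\varepsilon$. If $N\varepsilon\ge1/e$ and $\varepsilon\le c$, then also $r_*(N,\varepsilon)\ge c/\varepsilon$.*

*Proof.* In this proof, $L=L_N$ and $M=2+L$.

*Upper bounds.* Let $\|f\|_*$ be the sum of the singular values of the mode-1 unfolding of $f$. Truncating the singular value decomposition after $k$ terms leaves an $L^2$ error of at most $\|f\|_*/\sqrt k$. We apply this to the residual of a first approximation. Two-stage arguments of this type are standard in bilinear approximation; compare [11].

The norm $\|\cdot\|_*$ of a Gaussian equals its $L^2$ norm. By (3.3), the part $t\ge T$ of each kernel therefore satisfies

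$$\Big\|\int_T^\infty e^{-t\|\cdot-\mathbf x_\nu\|^2}t^{-1/2}dt\Big\|_*\le CT^{-1/4}. \tag{3.9}$$

For integers $k,p\ge1$, let $\Pi$ be the orthogonal projection in $x_1$ onto piecewise polynomials of degree less than $p$ on $4k$ equal intervals. Let $t\le k^2$ and $g(x)=e^{-t(x-a)^2}$. On the complex disc of radius $t^{-1/2}$ about the midpoint $x_0$ of an interval,

$$|g|\le\exp\big(1-(\sqrt t\,|x_0-a|-1)_+^2\big).$$

Cauchy's estimate for the Taylor remainder, summed over the intervals, gives $\|g-\Pi g\|_2\le C(\sqrt t/(4k))^pt^{-1/4}$. The other two factors of the Gaussian contribute $Ct^{-1/2}$. Hence

$$\|({\rm Id}-\Pi)G_{1/k}(\cdot-\mathbf x_\nu)\|_*\le C\int_0^{k^2}\Big(\frac{\sqrt t}{4k}\Big)^pt^{-5/4}dt\le C4^{-p}k^{-1/2}. \tag{3.10}$$

Taking $p=1$ and $T=k^2$ gives an approximation of $P$ of rank at most $4k$, with error at most $Ck^{-1/2}$ in $\|\cdot\|_*$. Another $k$ terms reduce the $L^2$ error to $C/k$. This proves the upper bound in (b).

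For (a), let $L'=L+C_1\log M$. Use (3.10) with $k=N$ and $p=\lceil L'\rceil$, and use (3.9) with $T=N^2e^{4L'}$. The remaining part of each kernel is $\int_1^{e^{4L'}}F\,d\mu$, where

$$F(\zeta)=(N^2\zeta)^{3/4}e^{-N^2\zeta\|\cdot-\mathbf x_\nu\|^2},\qquad d\mu=(\pi N)^{-1/2}t^{-5/4}dt.$$

Apply Lemma 3.2 in the norm $\|\cdot\|_*$ with parameters $(L',2L')$. It approximates this integral by at most $\frac2{\pi^2}L^2+CM\log M$ Gaussians, with error at most $CL'e^{-L'}N^{-1/2}$.

Summing over the particles and including the range of $\Pi$, we obtain rank at most $\frac2{\pi^2}NL^2+CNM\log M$. For large $C_1$, the total error in $\|\cdot\|_*$ is at most $e^{-L}N^{-1/2}$. Another $N$ terms reduce the $L^2$ error to $e^{-L}/N=\varepsilon$.

*Lower bounds.* Take the diagonal chain $\mathbf x_\nu=(\nu/N-1/2)(1,1,1)$ with $z_\nu=1/N$. In Section 3.3.2 we may use $\delta=1/(4N)$ and $Z'={\rm Id}/N$. Put

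$$b=C_1\log M,\qquad s_-=\log(8N),\qquad L_1=L-b+s_-/2,\qquad A=M,$$

and define $s_+$ by $\lambda(s_+)=1$. We may assume $L\ge b+10$, since otherwise the claimed lower bound is trivial. Then (3.1) and (3.6) hold, and

$$\max\Big\{1,\ \frac2{\pi^2}(L-b)^2-C\Big\}\le R\le M^2 .$$

By Lemma 3.4, every singular value of $Z'\otimes H$ is at least $cM^{-4}e^bN^{-1/2}\varepsilon$.

Take $p=\lceil L\rceil$ in (3.5). For the particles in that sum, $D_\nu\ge3\delta j_\nu$, where

$$j_\nu=\max\{|\nu-k|,|\nu-l|\}\ge\max\{1,|k-l|/2\}.$$

Each value of $j_\nu$ occurs at most twice. Thus $|E|\le Ce^{-L}/(1+|k-l|)$ on $Q_{kl}$. On the union of the cylinders, $\|E\|_2^2\le Ce^{-2L}N\delta^3\le C\varepsilon^2$.

The sets of integration defining $\mathcal M$ are disjoint, so Bessel's inequality gives $\|\mathcal M(g)\|_{\rm F}\le CM^5\|g\|_2$ for every $g$. If $f$ has mode-1 rank $r$ and $\|f-P\|_2\le\varepsilon$, then (3.7) yields

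$$\|\mathcal M(f)-\mathcal M(W)-Z'\otimes H\|_{\rm F}\le CM^5\varepsilon .$$

If $r+Np\le NR-N$, the Eckart–Young theorem bounds the left side from below by $cM^{-4}e^b\varepsilon$. This is impossible for large $C_1$. Hence $r>N(R-p-1)$, which completes (a).

Finally, choose an absolute constant $L_0\ge1$ such that (a) gives $r_*(N,\varepsilon)\ge N$ whenever $L_N\ge L_0$. Apply this with $\lfloor e^{-L_0}/\varepsilon\rfloor$ particles. Since $r_*$ is nondecreasing in $N$, the lower bound in (b) follows. ∎

## 4. Applications to molecules, lattices and the ChebTuck format

### 4.1. Molecules and lattices with vacancies

Theorem 3.6 also determines the asymptotic CP rank whenever $\underline\rho=\max_\ell\rho_\ell$.

**Corollary 4.1.** *Fix one of the following systems, normalized as in Section 2. In the regime (3.8), the three ranks $r_\ell(P_{\sigma,h},\varepsilon)$ and $r_{\rm CP}(P_{\sigma,h},\varepsilon)$ are all asymptotic to $\rho\Lambda$, where*

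1. *$\rho=N$ for $N$ particles, no two of which agree in any coordinate;*
2. *$\rho=v+1$ for equal charges on an axis-parallel $n_1\times n_2\times n_3$ lattice with $v<\min n_\ell$ vacancies, no two of which agree in any coordinate;*
3. *$\rho=2$ for three equal charges at $(a,0,0)$, $(0,a,0)$ and $(0,0,a)$, with $0<a<1$.*

*Proof.* In the first case, $\mathbf Z$ becomes diagonal after permuting the indices in each mode. In the second, $\mathbf Z$ is a multiple of $\mathbf 1\otimes\mathbf 1\otimes\mathbf 1$ minus $v$ products of coordinate vectors, and the $v+1$ factors in each mode are linearly independent. In the third, all unfoldings have rank two, and $\mathbf Z$ is a multiple of

$$\lim_{t\to0}t^{-1}\big((\mathbf e_0+t\mathbf e_a)^{\otimes3}-\mathbf e_0^{\otimes3}\big).$$

In every case, $\rho_1=\rho_2=\rho_3=\underline\rho=\rho$. ∎

The third charge tensor has CP rank three. The CP rank of $\mathbf Z$ is therefore not the correct multiplier in general.

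**Remark 4.2.** For $q=2$, $h=0$ and $\sigma=\varepsilon^\alpha$ with $0<\alpha\le2$, we have $\Lambda=\frac2{\pi^2}(\alpha-\alpha^2/4)L^2$. Such a splitting multiplies the asymptotic rank by $\alpha-\alpha^2/4$ and leaves the factor $\rho_\ell$ unchanged. The weak dependence on $N$ reported in [1, 2] concerns widths comparable to the inter-atomic distance. There the remainder in Theorem 3.6 dominates, and our lower bound gives no information.

### 4.2. The ChebTuck format

Let $\|\cdot\|_w$ be the $L^2$ norm with the weight $\pi^{-3}\prod_\ell(1-x_\ell^2)^{-1/2}$. A polynomial $f$ with Chebyshev coefficient tensor $\mathbf C$ satisfies $\|f\|_w\le\|\mathbf C\|_{\rm F}\le\sqrt8\,\|f\|_w$.

**Corollary 4.3.** *Let $q=2$ and $h=0$. Let $\mathbf C$ be the coefficient tensor of a polynomial $\tilde f_{\mathbf m}$, of any degrees, with $\|P_\sigma-\tilde f_{\mathbf m}\|_w\le\varepsilon$. Every tensor $\hat{\mathbf C}$ with $\|\mathbf C-\hat{\mathbf C}\|_{\rm F}\le6\varepsilon$ has Tucker ranks at least $\rho_\ell\Lambda-CM\log M$, and some such tensor has Tucker ranks at most $\rho_\ell\Lambda+CM\log M$. Here $C$ depends only on the particle system.*

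*Proof.* The polynomial with coefficients $\hat{\mathbf C}$ is within $7\pi^{3/2}\varepsilon$ of $P_\sigma$ in the unweighted $L^2$ norm. Multiplying $\varepsilon$ by a constant changes $\Lambda$ by $O(M)$, so Proposition 3.5 gives the lower bound.

Since the particles are interior, (3.3) holds for $\|\cdot\|_w$ with a constant depending on $\delta$. The proof of Proposition 3.3 therefore gives a function of the stated ranks within $\varepsilon$ of $P_\sigma$ in this norm. Its orthogonal projection onto the tensor-product polynomial space has no larger ranks, and it is within $2\varepsilon$ of $\tilde f_{\mathbf m}$. It remains to note that $2\sqrt8<6$. ∎

**Remark 4.4.** The failure of ChebTuck for the singular kernel, observed in [2], is a matter of the degree. Indeed,

$$G_0(x,\mathbf y)=\frac2\pi\int_0^\infty\frac{dv}{x^2+a^2},\qquad a=\sqrt{\|\mathbf y\|^2+v^2}.$$

For $k\ge1$, the Chebyshev coefficient of degree $2k$ of the integrand is $2(-1)^ke^{-2k\operatorname{arsinh}a}/(a\sqrt{1+a^2})$. Integrating over $v\le1/k$ shows that the corresponding coefficient of $G_0(\cdot,\mathbf y)$ has modulus at least $c$ when $\|\mathbf y\|\le1/k$. Every polynomial of degree less than $m$ in $x$ thus has squared weighted error at least $c\sum_{2k\ge m}k^{-2}\ge c/m$. Accuracy $\varepsilon$ requires $m\ge c\varepsilon^{-2}$, whereas the required Tucker rank is asymptotic to $\frac2{\pi^2}\log^2(1/\varepsilon)$.

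## 5. Conclusions

At high accuracy, the Tucker rank of the Coulomb potential of a fixed system is the rank of one kernel multiplied by the rank of the charge tensor. Assembling translates of one well-chosen separable expansion is therefore asymptotically optimal among all Tucker approximations. In $L^2$, the worst-case rank stops growing with $N$, up to constants, at $N\asymp1/\varepsilon$.

We have not optimized the constants in the remainders, which need not be small at practical tolerances. The asymptotic CP rank remains open when $\underline\rho>\max_\ell\rho_\ell$. In that case, Theorem 3.6 places the multiplier between these two numbers.
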